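# Limits of Normalization in Spectral Map Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Huang, Srebro and Sanghavi proved that a degree-normalized spectral method synchronizes permutations among $n$ objects when a fraction $p\gtrsim\sqrt n\ln^3 n/d$ of the input maps is correct. Here $d$ is the minimum degree of an observation graph with a strong spectral gap and average degree $O(d)$. We ask what the best normalization can do when the gap holds only inside each 2-connected piece of the graph. We use uniform random corruption and permutations of a fixed size $m\ge5$. For $d\lesssim n/\ln n$ we construct a graph, glued from cliques of degree at least $d$, on which **every** spectral method fails when $p\lesssim\sqrt{n/\ln n}/d$ and $p$ is bounded away from 1. The method may use any symmetric edge weights and diagonal shifts chosen before seeing the maps, any fixed number of leading eigenvectors, and any data-dependent anchor. Conversely, on every graph glued from expanders of minimum degree at least $d$, suitable weights succeed when $p\gtrsim\sqrt n\ln^2n/d$. Thus $\sqrt n/d$ is the worst-case spectral threshold for this class, up to logarithmic factors. On our example, rounding one clique at a time needs only $p\gtrsim\ln^{3/2}n/\sqrt d$.

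## 1 Introduction

Map synchronization recovers consistent correspondences among many objects from noisy correspondences between some pairs of them. The spectral approach [1] stores the input maps in a block matrix and rounds its leading eigenvectors. Shen, Huang, Srebro and Sanghavi [2] normalized this matrix by the degrees and analyzed the resulting algorithm, NormSpecSync, on a fixed observation graph. Suppose each map is correct with probability $p$, the minimum degree is $d$, the average degree is $O(d)$, and the second normalized eigenvalue satisfies $\rho<\min\{p,1/2\}$. Their condition for exact recovery is

$$p>C\sqrt n\,\ln^3n/d. \tag{1}$$

In particular, it requires $d\gg\sqrt n$.

Later results suggest that the factor $\sqrt n$ could be removed. Ling [3] sharpened the guarantee on complete graphs. On Erdős–Rényi graphs, Nguyen and Zhang [4] gave an optimal spectral method under Gaussian noise, and Huroyan and Lerman [5] proved exact recovery at logarithmic degree for spectrally initialized projected power iterations. The information-theoretic bounds of Chen, Suh and Goldsmith [6] are governed by cuts and do not involve a spectral gap. For continuous groups, there are obstructions from the accumulation of small rotations [7, 8], in the spirit of the Mermin–Wagner theorem. Those arguments need a continuous group and a smooth noise density, so they do not apply to permutations.

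In this paper, we show that the rate in (1) is the right one, up to logarithms, once expanders may be glued at vertices. Suitable weights attain it on all such graphs. On a particular tree of cliques, no weights fixed in advance do better, although the recovery problem itself is easy. The reason is that an eigenvector passes information through a clique linearly. Each clique adds a rotation error of variance at least about $1/(p^2d)$, and these errors accumulate along about $n/d$ cliques. The main work is to show that neither the weights nor a combination of eigenvectors can cancel them. To our knowledge, this is the first polynomial separation between the recovery threshold and all normalizations of spectral permutation synchronization.

## 2 Algorithms

Section 2.1 fixes the setting, and Section 2.2 defines the class of algorithms.

### 2.1 Problem Setup

Let $\mathcal P_m$ be the group of $m\times m$ permutation matrices. The input is a simple connected graph $\mathcal G$ on $n$ vertices, with a map $X_{ij}=X_{ji}^T\in\mathcal P_m$ on each edge.

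A *piece* of $\mathcal G$ is a maximal connected subgraph that has no cut vertex of its own. Let $\mathfrak G(n,d)$ be the class of connected graphs on $n$ vertices in which every piece has minimum degree at least $d$ and second largest normalized adjacency eigenvalue at most $1/2$. The graphs covered by [2] have a single piece and belong to this class.

### 2.2 Weighted Spectral Methods

A *weighted spectral method* is given by an integer $r\geq1$ and real symmetric matrices $(w_{ij})$ and $(c_{ij})$, with $w_{ij}=0$ for distinct non-adjacent $i,j$. The weights may depend on $\mathcal G$, $m$ and $p$, but not on the input maps.

1. Form the block matrix $M_{ij}=w_{ij}X_{ij}+c_{ij}\mathbf 1\mathbf 1^T$, where $X_{ii}=I_m$.
2. Compute the top $r$ eigenvectors $W\in\mathbb R^{nm\times r}$, with blocks $W_i\in\mathbb R^{m\times r}$.
3. Choose an anchor $Y\in\mathbb R^{m\times r}$, as an arbitrary function of the data.
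4. Set $\hat X_i=\arg\max_{X\in\mathcal P_m}\operatorname{tr}(X^TW_iY^T)$ and output the maps $\hat X_i\hat X_j^T$.

The method *succeeds* if its output is well defined and correct. Well defined means that $\lambda_r(M)>\lambda_{r+1}(M)$ and that each maximizer is unique.

***Remark* 1.** NormSpecSync has $w_{ij}=1/\sqrt{d_id_j}$ on edges, $r=m$ and $Y=W_1$. The class also contains the unnormalized method [1], centered and Laplacian variants, the clustered anchor of [4], and any rescaling of the eigenvectors by their eigenvalues. It does not contain methods that recompute weights from the maps, such as [9].

## 3 Analysis

We describe the noise model, state the two theorems, and reduce each of them to a lemma proved in the appendix.

### 3.1 Noise Model

We use the model of [2]. Independently on each edge, $X_{ij}$ is the true map with probability $p$ and is otherwise uniform on $\mathcal P_m$. Relabeling the points of the objects conjugates $M$, so we take all true maps to be $I_m$.

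Throughout, $m\ge5$, $r\ge1$ and $p_0<1$ are fixed. Positive constants $c,C$ depend only on these three numbers.

### 3.2 Main Theorems

**Theorem 3.1 (lower bound).** *Let $n>d\ge2$, $p\le p_0$, and*

$$n\ge C\,d\,(1+p^2d)\ln n. \tag{2}$$

*There is a graph in $\mathfrak G(n,d)$, whose pieces are cliques on $d+1$ to $2d$ vertices, with the following property. For every choice of weights, with probability at least $1-1/n$, the eigenvectors of $M$ with eigenvalue above $\lambda_{r+1}(M)$ span no vector $\psi$ such that*

$$\psi_i(1)>\psi_i(2)\quad\text{for all objects } i. \tag{3}$$

*Consequently, every weighted spectral method with $r$ eigenvectors succeeds on this graph with probability at most $1/n$.*

In words, the leading eigenspace cannot even tell two given points apart consistently across the objects.

**Theorem 3.2 (upper bound).** *Let $\mathcal G\in\mathfrak G(n,d)$ and $p\ge C\sqrt n\ln^2n/d$. Then some weighted spectral method, with $r=m-1$ and $Y=W_1$, succeeds with probability at least $1-1/n$.*

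**Near-optimality of the rate (1).** Condition (2) holds when $d\le cn/\ln n$ and $p\le c\sqrt{n/\ln n}/d$. The two bounds on $p$ therefore differ by a factor $O(\ln^{5/2}n)$. For $d\le c\sqrt{n/\ln n}$, no normalization tolerates even 1% corruption on our graph. Yet this graph is $d$-edge-connected and has average degree at most $2d$. It does not satisfy $\rho<\min\{p,1/2\}$, and we do not claim that (1) is necessary on a single expander.

**Proof Roadmap.** Let $V=\mathbf 1^\perp\subset\mathbb R^m$ and $q=m-1$. The matrix $M$ preserves $\mathbb R^n\otimes\mathbf 1$ and $\mathbb R^n\otimes V$. Let $H$ be its restriction to the second space. From now on permutations act on $V$, as orthogonal $q\times q$ matrices, so $H_{ij}=w_{ij}X_{ij}$. Put $e=e_1-e_2\in V$.

A *chain* consists of $L$ cliques on $d+1$ vertices. Clique $t$ contains distinct vertices $v_{t-1}$ and $v_t$, and the cliques are otherwise disjoint. A *branch of height 0* is one vertex, which is both its root and its leaf. A *branch of height $h$* is a chain rooted at $v_0$, together with $b_h$ child branches of height $h-1$ rooted at $v_L$. Its leaves are those of its children.

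For a branch $\mathcal B$, let $H_{\mathcal B}$ be the restriction of $H$ to its non-root vertices. If $\lambda-H_{\mathcal B}\succ0$, each root value $z\in V$ extends uniquely to a vector $\psi$ on the branch with $((\lambda-H)\psi)_i=0$ at every non-root vertex. Write $\psi_i=B_i(\lambda)z$. We say that $\mathcal B$ *accepts* $(\boldsymbol\lambda,\mathbf z)\in\mathbb R^r\times V^r$ if

$$\lambda_k-H_{\mathcal B}\succ0\ \text{ for all }k,\qquad \sum_{k=1}^r e^TB_i(\lambda_k)z_k>0\ \text{ for every leaf } i.$$

The first ingredient concerns one fixed choice of $(\boldsymbol\lambda,\mathbf z)$. It is proved in Appendices A–C.

**Lemma 3.1.** *There are constants $h_*,b_1,\dots,b_{h_*}$ and $\delta_*>0$ with the following property. If $p\le p_0$ and $L\ge C(1+p^2d)$, then for all weights and every fixed $(\boldsymbol\lambda,\mathbf z)$, a branch of height $h_*$ rejects with probability at least $\delta_*$.*

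The eigenvalues and root values depend on the data. The second ingredient removes this difficulty, by the symmetrization argument of Vapnik and Chervonenkis [10].

**Proposition 3.1.** *Let $A_1,\dots,A_b\subset\mathbb R^s$ be independent random sets, each taking finitely many values. Suppose each value is defined by at most $D$ strict polynomial inequalities of degree at most $D$. Put $\nu(\theta)=\sum_j\mathbb P(\theta\notin A_j)$, and let $\delta b\ge8r$. With probability at least $1-(CbD^2)^se^{-\delta b/16}$, every $\theta$ lying in all but at most $r$ of the sets satisfies $\nu(\theta)<\delta b$.*

**Proof.** Suppose some $\theta$ violates the conclusion, and draw independent copies $A_j'$. By Chebyshev's inequality, with probability at least $1/2$, at least $\delta b/2$ of the copies miss $\theta$.

Now condition on all $2b$ sets, and swap $A_j$ with $A_j'$ by independent fair coins. The points of $\mathbb R^s$ realize at most $(CbD^2)^s$ membership patterns, because $N$ polynomials of degree at most $D$ have at most $(CDN)^s$ sign patterns [11]. Fix a pattern in which at least $\delta b/2$ pairs contain a miss. By Hoeffding's inequality, the unprimed sets receive at most $r\le\delta b/8$ misses with probability at most $e^{-\delta b/16}$. A union bound finishes the proof. ∎

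**Proof of Theorem 3.1.** Attach $b=\lceil C\ln n\rceil$ branches of height $h_*$ to a common root $o$. Take $L=\lfloor cn/(d\ln n)\rfloor$, so that they use at most $n/2$ vertices. Split the remaining vertices into groups of size $d$ to $2d-1$, and let each group form a clique with $o$. By (2), Lemma 3.1 applies.

For given maps, acceptance is a system of strict polynomial inequalities in $(\boldsymbol\lambda,\mathbf z)$. Indeed, positive definiteness reads $\lambda_k>\lambda_{\max}(H_{\mathcal B})$, and each leaf inequality becomes polynomial after multiplication by $\prod_k\det(\lambda_k-H_{\mathcal B})>0$. Apply Proposition 3.1 with $s=rm$, $D\le Cn$ and $\delta=\delta_*$. With probability at least $1-1/n$, every $(\boldsymbol\lambda,\mathbf z)$ is rejected by more than $r$ branches.

Suppose that $\psi$ satisfies (3) on this event. So does its projection to $\mathbb R^n\otimes V$. Write the projection as $\sum_{k=1}^r\psi^k$, where $H\psi^k=\lambda_k\psi^k$ and $\lambda_k>\lambda_{r+1}(M)\ge\lambda_{r+1}(H)$, allowing zero terms. The direct sum of the matrices $H_{\mathcal B}$ is a principal submatrix of $H$. By interlacing, at most $r$ of them have an eigenvalue above $\lambda_{r+1}(H)$. Every other branch accepts $(\lambda_k,\psi^k_o)_{k\le r}$, a contradiction.

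Finally, if the method succeeds, all $\hat X_i$ equal one permutation $X$. Compare $X$ with $(I_m-ee^T)X$, which differs from it by a transposition. Uniqueness of the maximizer gives $e^TW_iY^TX^Te>0$ for all $i$. Thus $\psi=WY^TX^Te$ satisfies (3). ∎

The upper bound rests on an estimate for a single piece, proved in Appendix D. For a vertex $u$ of a piece, let $U$ be the set of its other vertices. Let $D_U$ be the degree matrix of the graph induced on $U$. Write $X_{UU}$ and $X_{Uu}$ for the block matrices of input maps, with zero blocks off the edges.

**Lemma 3.2.** *Consider a piece with $k$ vertices of a graph in $\mathfrak G(n,d)$. Suppose $\varepsilon:=\sqrt k\,\ln^{3/2}n/(pd)\le c$. There are deterministic $\mu\in[1,3]$ and $\beta>0$ such that, with probability at least $1-n^{-3}$,*

$$K:=\mu D_U-X_{UU}/p\succ0,\qquad \max_{i\in U}\|R_i/\beta-I\|\le C\varepsilon,\quad\text{where }R:=K^{-1}X_{Uu}/p. \tag{4}$$

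**Proof of Theorem 3.2.** Root each piece at its vertex $u$ nearest to vertex 1, and condition on (4) in every piece. The pieces remain independent. The law of each piece remains invariant under conjugating all its maps by one permutation. By Schur's lemma, the traceless matrix $\xi_i=qR_i/\operatorname{tr}R_i-I$ therefore has mean zero. It also satisfies $\|\xi_i\|\le C\varepsilon$.

For a vertex $i$, let $F_i$ be the product of the matrices $I+\xi$ along the pieces from 1 to $i$, with later pieces on the left. Along this route,

$$\sum\varepsilon^2\le\frac{2n\ln^3n}{p^2d^2}\le\frac c{\ln n}.$$

The partial products form a martingale. Stop it when its distance from $I$ exceeds $1/4$, and apply Azuma's inequality entrywise. This gives $\|F_i-I\|\le1/4$ with probability at least $1-n^{-3}$. All these events, and all instances of (4), hold together with probability at least $1-1/n$.

Choose the weights so that $H=H_0+tH_1$. Here $H_0$ is the direct sum of a zero block at vertex 1 and the matrices $-K$. The matrix $H_1$ has blocks $X_{iu}/p$, and their transposes, on the edges from each root into its piece. Choose $(c_{ij})$ so that $M=-I$ on $\mathbb R^n\otimes\mathbf 1$.

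For small $t>0$, the top $q$ eigenvalues of $M$ are near 0 and separated from the rest. Their spectral projection is

$$WW^T=\frac1{2\pi\mathrm i}\oint\sum_{j\ge0}t^j(\zeta-H_0)^{-1}\big[H_1(\zeta-H_0)^{-1}\big]^j\,d\zeta,$$

where the contour is a small circle around 0. If the route to $i$ uses $j$ pieces, the first nonzero term in block $(i,1)$ has order $t^j$. Its coefficient is the product of the matrices $R$ along the route. Hence $W_iW_1^T$ is a positive multiple of $F_i+O(t)$. There are finitely many possible inputs, so one deterministic $t$ makes this error smaller than $1/4$ on all good inputs.

Adding a multiple of $\mathbf 1\mathbf 1^T$ does not affect the rounding. So we round an $m\times m$ matrix at distance less than $1/2$ from $I_m$. Its diagonal entries exceed $1/2$ and its other entries are below $1/2$, so $I_m$ is the unique maximizer. ∎

***Remark* 2.** On the graph of Theorem 3.1, Lemma 3.2 applies as soon as $p\ge C\ln^{3/2}n/\sqrt d$. Rounding each $R_i$ *before* composing then recovers all maps with high probability. The polynomial loss in Theorem 3.1 is thus the cost of rounding only once.

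## 4 Conclusions

On graphs glued from expanders, with fixed $m\ge5$, the best data-independent normalization has worst-case threshold $\sqrt n/d$ up to logarithmic factors, in the range of Theorem 3.1. The rate of [2] therefore extends beyond a global spectral gap if the weights are changed, and on the larger class it cannot be improved by a polynomial factor.

Several questions remain. We do not know whether Theorem 3.2 extends to all $d$-edge-connected graphs. Its weights have a large dynamic range, and a well-conditioned version would be useful. We have also not treated $m\le4$, or $m$ growing with $n$.

## A Averaging over Conjugations

For $q\times q$ matrices, put $\langle X,Y\rangle=\operatorname{tr}(X^TY)/q$ and $|X|^2=\langle X,X\rangle$. Then $|I|=1$ and $|XY|\le\sqrt q\,|X||Y|$. Write $X^\circ$ for the traceless part of $X$, put $\operatorname{skew}X=(X-X^T)/2$, and put $X^g=gXg^{-1}$. Block matrices are conjugated blockwise. Random permutations $g$ are uniform unless stated otherwise.

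We use standard facts on representations of the symmetric group [12]. The space $V$ is absolutely irreducible, so

$$\mathbb Eg=0,\qquad \mathbb EX^g=(\operatorname{tr}X/q)I,\qquad \mathbb E\,g_{ab}g_{cd}=\delta_{ac}\delta_{bd}/q.$$

Under conjugation, the traceless matrices split into three inequivalent absolutely irreducible spaces $\mathcal V$, each of dimension at least 2. One is the space of skew matrices, and the other two consist of symmetric matrices. For traceless $Y,Y'$, Schur orthogonality gives

$$\mathbb E\langle X,Y^g\rangle\langle X',Y'^g\rangle=\sum_{\mathcal V}\frac{\langle X_{\mathcal V},X'_{\mathcal V}\rangle\langle Y_{\mathcal V},Y'_{\mathcal V}\rangle}{\dim\mathcal V}. \tag{5}$$

**Lemma A.1.** *Let $\Delta=X_1Y_1^g+X_2Y_2^g$ with $Y_1,Y_2$ traceless. Then*

$$\mathbb E|\Delta|^2=\sum_{a,b}\langle X_a,X_b\rangle\langle Y_a,Y_b\rangle\le2\,\mathbb E|\Delta^\circ|^2.$$

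*Proof.* The identity follows from $\mathbb E(Y_aY_b^T)^g=\langle Y_a,Y_b\rangle I$. Its right side equals $|\sum_aX_a^T\otimes Y_a|^2$. By (5), the scalar part of $\Delta$ has second moment

$$\sum_{\mathcal V}\frac{|\sum_a(X_a^T)_{\mathcal V}\otimes(Y_a)_{\mathcal V}|^2}{\dim\mathcal V}\le\frac12\,\mathbb E|\Delta|^2.\qquad∎$$

**Lemma A.2.** *For each $\eta_1>0$ there is an integer $\ell$ such that, whenever $|B_j^\circ|\ge\eta_1|B_j|$ for $j=1,\dots,\ell$,*

$$0\in\operatorname{conv}\{B_\ell^{g_\ell}\cdots B_1^{g_1}:g_j\in\mathcal P_m\}.$$

*Proof.* The convex hull associated with a run of consecutive factors is invariant under conjugation. It contains all products of elements from the hulls of a subdivision of the run. We may therefore assume that none of these hulls contains 0. Then none contains a matrix of trace zero.

We use the following observation. Suppose $|B_{\mathcal V}|\ge\epsilon|B|>0$, and put $a=\operatorname{tr}B/q$. For $Y\in\mathcal V$ with $|Y|\le\epsilon/q^2$, the function

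$$g\mapsto1+a\dim\mathcal V\,\langle Y,B^g\rangle/|B_{\mathcal V}|^2$$

is a probability density. By (5), the mean of $B^g$ under this density is $a(I+Y)$.

Next, neither symmetric space $\mathcal V$ is commutative. Otherwise the permutations would permute its joint eigenspaces, of which there are between 2 and $m-1$. The alternating group is simple and has order greater than $(m-1)!$, so it would fix each eigenspace. But it is 2-transitive, and hence irreducible on $V$.

Each $B_j$ has a component of norm at least $\eta_1|B_j|/\sqrt3$. Among four consecutive factors, two have such a component in the same $\mathcal V$. Their hull thus contains a nonzero multiple of $(I+Y)(I+Y')$ for all $Y,Y'\in\mathcal V$ of norm at most $\eta_1/(\sqrt3q^2)$. If $\mathcal V$ is skew, take $Y\neq0$ and $Y'=0$. Otherwise take a fixed non-commuting pair. In both cases the skew part is at least a fixed fraction of the norm.

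Apply the observation again. For some $\epsilon'=\epsilon'(m,\eta_1)>0$ and some $a\ne0$, the hull of four consecutive factors contains $a(I+Y)$ for every skew $Y$ with $|Y|\le\epsilon'$.

Let $\Omega$ rotate each of $\lfloor q/2\rfloor$ orthogonal planes by $\pi/2$ and vanish on their complement. Choose $N\ge3$ with $\tan(\pi/N)\le\epsilon'$, and put $\ell=4N$. For some $a\ne0$, the full hull contains both $aI$ and $a(I+\tan(\pi/N)\Omega)^N$. The last power equals $-\sec^N(\pi/N)I$ on each plane, so the two traces have opposite signs. The hull then contains a matrix of trace zero, a contradiction. ∎

## B Products of Symplectic Matrices

The next lemma converts a statement in probability into a variance bound. It needs no bound on the number or the norms of the factors, which is what allows arbitrary weights in Theorem 3.1.

**Lemma B.1.** *There is $\eta=\eta(m)>0$ with the following property. Let $\Phi_1,\dots,\Phi_L$ be real symplectic $2q\times2q$ matrices and let $Q\in\mathbb R^{2q\times q}$. For independent uniform $g_t$, put*

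$$F=(I\ \ 0)\,\Phi_1^{g_1}\cdots\Phi_L^{g_L}\,Q^{g_{L+1}}.$$

*If $\mathbb P(|F^\circ|<\eta|F|)\ge1-\eta$, then $\mathbb EF=fI$ with $f\ne0$, and $\operatorname{Var}F:=\mathbb E|F-fI|^2\le f^2$.*

*Proof.* We use hypercontractivity on finite product spaces [13, Chapter 10]. It states that the $L^4$ norm of a function of the $g_t$ is at most the $L^2$ norm of the function obtained by multiplying each Hoeffding component of order $j$ by $\kappa^j$, where $\kappa=\sqrt3\,(m!)^{1/4}$. By Minkowski's inequality, the same holds for matrix-valued functions. Set

$$\theta=32\kappa^2,\qquad v=\frac1{128q\kappa^4},$$

and choose $\eta$ so that $\eta^2+\eta^{1/2}\kappa^4\theta\le v/4$.

Identify a scalar matrix or vector $x$ with $x\otimes I$. Write $\Phi_t=\varphi_t+Z_t$, where $\varphi_t\in\mathbb R^{2\times2}$ and $Z_t$ has traceless blocks. Put

$$P_t=(I\ \ 0)\Phi_1^{g_1}\cdots\Phi_t^{g_t},\qquad l_t=\mathbb EP_t=(1\ \ 0)\varphi_1\cdots\varphi_t.$$

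Define $\tilde P_t$ in the same way, with each $Z_s$ replaced by $\kappa Z_s$. Consider the quadratic forms $U_t(x)=\mathbb E|P_tx|^2$ and $\tilde U_t(x)=\mathbb E|\tilde P_tx|^2$ on $\mathbb R^2$. For a block column $Y$, write $U[Y]=\sum_{a,b}U_{ab}\langle Y_a,Y_b\rangle$. This is monotone in $U$ and independent of the basis of $\mathbb R^2$. Lemma A.1 gives

$$U_t(x)=U_{t-1}(\varphi_tx)+U_{t-1}[Z_tx],\qquad \tilde U_t(x)=\tilde U_{t-1}(\varphi_tx)+\kappa^2\tilde U_{t-1}[Z_tx]. \tag{6}$$

We prove $\tilde U_t\preceq\theta U_t$ by induction. This holds for $t=0$. If it holds for $t-1$, then (6) gives $\tilde U_t\preceq\kappa^2\theta U_t$. The next two steps restore the constant.

**Step 1: some $x$ has $l_tx=1$ and $U_t(x)\le1+v$.** The product of the factors after $P_t$ has a conjugation-invariant law. It therefore has a value $R$ for which $F'=P_tR^g$ satisfies $\mathbb P(|F'^\circ|<\eta|F'|)\ge1-\eta$. Hypercontractivity and Lemma A.1 give $(\mathbb E|F'|^4)^{1/2}\le\kappa^4\theta\,\mathbb E|F'|^2$. By Cauchy–Schwarz,

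$$\mathbb E|F'^\circ|^2\le(\eta^2+\eta^{1/2}\kappa^4\theta)\,\mathbb E|F'|^2\le\tfrac v4\,\mathbb E|F'|^2.$$

Reveal the permutations from left to right. Conditionally on the past, each martingale difference of $F'$ has the form in Lemma A.1. Hence

$$\operatorname{Var}F'\le2\,\mathbb E|F'^\circ|^2\le\tfrac v2\,\mathbb E|F'|^2.$$

Since $F'$ is not identically zero, its mean is $f'I$ with $f'\ne0$, and $\operatorname{Var}F'\le vf'^2$. The vector $x=\mathbb ER^g/f'$ has the required properties. For $t=L$ we may take $R=Q$, which gives the conclusion of the lemma.

**Step 2: such an $x$ forces $\tilde U_t\preceq\theta U_t$.** Put $x_t=x$ and $x_{s-1}=\varphi_sx_s$, so that $l_sx_s=1$. Define $k_s$ by $l_sk_s=0$ and $\det(x_s,k_s)=1$. Then $\varphi_sk_s=\mu_sk_{s-1}$ for some scalar $\mu_s$. In the bases $(x_s,k_s)$ and $(x_{s-1},k_{s-1})$, the matrix $\Phi_s$ is still symplectic and reads

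$$\begin{pmatrix}I+Z_{11}&Z_{12}\\Z_{21}&\mu_sI+Z_{22}\end{pmatrix},$$

with traceless $Z_{ab}$.

Let $u_s=U_s(x_s)-1=\operatorname{Var}(P_sx_s)$ and $y_s=U_s(k_s)$. Define $\tilde u_s,\tilde y_s$ likewise. All four vanish at $s=0$, and $u_s\le u_t\le v$ by (6). Since $P_sk_s$ has mean zero, the off-diagonal entry of $U_s$ is at most $\sqrt{u_sy_s}$ in absolute value. Thus

$$U_s\succeq\tfrac12\operatorname{diag}(1,y_s),\qquad \tilde U_s\preceq2\operatorname{diag}(1,\tilde y_s)\ \text{ whenever }\tilde u_s\le\tfrac14. \tag{7}$$

Put $a_s=|Z_{11}|^2+y_{s-1}|Z_{21}|^2$. From (6) and (7),

$$\sum_{s\le t}a_s\le2v,\qquad y_s\ge\mu_s^2y_{s-1}+\tfrac12|Z_{12}|^2. \tag{8}$$

Symplecticity gives $(I+Z_{11})^T(\mu_sI+Z_{22})-Z_{21}^TZ_{12}=I$. Take traceless parts and use $\sqrt q\,|Z_{11}|\le1/2$. This yields

$$|Z_{22}|\le2|\mu_s||Z_{11}|+2\sqrt q\,|Z_{12}||Z_{21}|.$$

Together with (8), we obtain

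$$y_{s-1}|Z_{22}|^2\le8q\,a_s\big(\mu_s^2y_{s-1}+|Z_{12}|^2\big)\le16q\,a_sy_s. \tag{9}$$

Let $\theta_s=4\kappa^2\prod_{j\le s}(1+32q\kappa^2a_j)$. By (8) and the choice of $v$, we have $\theta_s\le8\kappa^2$. We claim that

$$\tilde y_s\le\theta_sy_s,\qquad \tilde u_s\le16\kappa^4\sum_{j\le s}a_j\le\tfrac14.$$

Indeed, if the claim holds at $s-1$, then (6)–(9) give

$$\tilde y_s\le\mu_s^2\tilde y_{s-1}+2\kappa^2\big(|Z_{12}|^2+\tilde y_{s-1}|Z_{22}|^2\big)\le\theta_{s-1}(1+32q\kappa^2a_s)\,y_s,$$

$$\tilde u_s-\tilde u_{s-1}\le2\kappa^2\big(|Z_{11}|^2+\tilde y_{s-1}|Z_{21}|^2\big)\le16\kappa^4a_s.$$

Finally, (7) gives $\tilde U_t\preceq16\kappa^2\operatorname{diag}(1,y_t)\preceq\theta U_t$. ∎

## C Proof of Lemma 3.1

### C.1 One chain and one eigenvalue

**Lemma C.1.** *There are constants $\alpha,\eta_1>0$ with the following property. Let $p\le p_0$ and $L\ge C(1+p^2d)$. Fix a branch $\mathcal B$ of positive height, any weights, and $\lambda\in\mathbb R$. With probability at least $\alpha$, either $\lambda-H_{\mathcal B}\not\succ0$, or $B=B_{v_L}(\lambda)$ satisfies $|B^\circ|\ge\eta_1|B|$.*

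*Proof.* Call the event in the statement $\mathcal F$.

**Transfer matrices.** We use the usual transfer matrices of a block Jacobi operator [14]. In clique $t$, write $u=v_{t-1}$ and $v=v_t$, and let $J$ be the set of its other vertices. Put $K_t=\lambda-H_{JJ}$. When $K_t$ is invertible, define

$$N_t=-H_{uJ}K_t^{-1}H_{Ju},\qquad T_t=H_{vu}+H_{vJ}K_t^{-1}H_{Ju},\qquad S_t=\lambda-H_{vv}-H_{vJ}K_t^{-1}H_{Jv}.$$

Define $K_{L+1}$ and $N_{L+1}$ in the same way, with $u=v_L$ and with $J$ the set of all vertices beyond $v_L$. If this set is empty, $N_{L+1}=0$. Call the data *regular* if all $K_t$ and $T_t$ are invertible.

Irregular data lie in $\mathcal F$. Indeed, if $\lambda-H_{\mathcal B}\succ0$, then all $K_t$ are invertible and $B$ factors through each $T_t$. A singular $B$ satisfies $|B^\circ|\ge|B|/\sqrt{q+1}$.

For regular data, let $\chi_t=-\sum_jH_{v_tj}\psi_j$, summed over the neighbors beyond $v_t$. Eliminating the inner vertices from the equations for $\psi$ gives

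$$\chi_{t-1}=N_t\psi_{v_{t-1}}-T_t^T\psi_{v_t},\qquad T_t\psi_{v_{t-1}}=S_t\psi_{v_t}+\chi_t.$$

So $(\psi_{v_t},\chi_t)$ is sent to $(\psi_{v_{t-1}},\chi_{t-1})$ by

$$\Phi_t=\begin{pmatrix}I&0\\N_t&I\end{pmatrix}\begin{pmatrix}T_t^{-1}&0\\0&T_t^T\end{pmatrix}\begin{pmatrix}S_t&I\\-I&0\end{pmatrix}.$$

Each factor is symplectic. With $Q=\binom{I}{N_{L+1}}$, we have $B^{-1}=(I\ \ 0)\Phi_1\cdots\Phi_LQ$ whenever $\lambda-H_{\mathcal B}\succ0$.

Now conjugate the maps in clique $t$ by $g_t$, and those beyond $v_L$ by $g_{L+1}$. This preserves regularity and the law of the data, and it turns the product into the matrix $F$ of Lemma B.1. Choose $\eta_1\le1/\sqrt{q+1}$ so small that $|B^\circ|<\eta_1|B|$ implies $|(B^{-1})^\circ|<\eta|B^{-1}|$.

Suppose the original data are irregular, or violate the conclusion of Lemma B.1. Then the conjugated data lie in $\mathcal F$ with probability at least $\eta$. It remains to show that the original data are of this kind with probability bounded below.

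**Each clique contributes noise.** Let $l_{t-1}=(l',l'')$ be as in Appendix B, and put $N'=l'I+l''N_t$. Let $\Gamma_t=N'^{-1}$ if $N'$ is invertible. Otherwise let $\Gamma_t$ be the orthogonal projection onto $\ker N'$. In both cases $\Gamma_t$ is symmetric and nonzero. Call clique $t$ *rough* if one of $K_1,\dots,K_t,T_1,\dots,T_{t-1}$ is singular, or if

$$|\operatorname{skew}(T_t\Gamma_t)|^2\ge\frac{c}{1+p^2d}\,|T_t\Gamma_t|^2. \tag{10}$$

Condition on all maps except the $d$ maps joining $v_t$ to the rest of clique $t$. This fixes $\Gamma_t$, and $T_t\Gamma_t=\sum_jX_{v_tj}Y_j$ for fixed matrices $Y_j$. Put $\sigma^2=\sum_j|Y_j|^2$. If $\sigma=0$, then (10) holds. Otherwise,

$$\mathbb E|T_t\Gamma_t|^2\le p^2\Big|\sum_jY_j\Big|^2+\sigma^2\le(1+p^2d)\sigma^2.$$

For uniform $g$, we have $\mathbb E|\operatorname{skew}(gY)|^2=\frac{q-1}{2q}|Y|^2$. Hence $\xi=\operatorname{skew}(T_t\Gamma_t)$ has variance at least $(1-p_0)\frac{q-1}{2q}\sigma^2$. Its independent centered summands are bounded by $2|Y_j|$, so

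$$\mathbb E|\xi|^4\le C(|\mathbb E\xi|^2+\sigma^2)^2\le C(\mathbb E|\xi|^2)^2.$$

The Paley–Zygmund inequality gives $|\xi|\ge c\sigma$ with probability at least $2c_1$, for a constant $c_1>0$. Markov's inequality gives $|T_t\Gamma_t|^2\le(1+p^2d)\sigma^2/c_1$ except with probability $c_1$. So each clique is rough with probability at least $c_1$. Consequently, with probability at least $c_1/2$, at least $c_1L/2$ cliques are rough.

**The noise cannot cancel.** Suppose such data are regular and satisfy the conclusion of Lemma B.1. Write $\mathbb E[F\mid g_t]=f(I+A_t^{g_t})$. These functions of different $g_t$ are uncorrelated, so Bessel's inequality gives $\sum_t|A_t|^2\le1$. For some scalar vector $x=(x',x'')^T$,

$$f(I+A_t)=l_{t-1}\Phi_tx=N'T_t^{-1}(x'S_t+x''I)-l''x'\,T_t^T.$$

Since $\Gamma_tN'$ is $I$ or $0$, the matrix $T_t\Gamma_t(I+A_t)$ is symmetric. Therefore

$$|\operatorname{skew}(T_t\Gamma_t)|\le\sqrt q\,|T_t\Gamma_t|\,|A_t|.$$

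As $T_t\Gamma_t\ne0$, every rough clique has $|A_t|^2\ge c/(1+p^2d)$. For $L\ge C(1+p^2d)$, this contradicts $\sum_t|A_t|^2\le1$. The lemma follows with $\alpha=c_1\eta/2$. ∎

### C.2 Several eigenvalues

Take $\ell$ from Lemma A.2. Put $h_*=r\ell$, $N=(m!)^{h_*}$, $\delta_0=1/2$, and $\delta_h=\alpha/(3N)$ for $h\ge1$.

Fix $\boldsymbol\lambda$. The inputs $\mathbf z$ accepted by a branch of height $h-1$ are defined by at most $b_1\cdots b_{h-1}$ strict affine inequalities. We can therefore choose constants $b_1,b_2,\dots$ in turn so that Proposition 3.1, applied to the $b_h$ children with $\delta=\delta_{h-1}/N$, fails with probability at most $\alpha/(3\,m!)$.

Call $\mathbf z$ *safe* for a branch of height $h$ if it is accepted with probability at least $1-\delta_h$. Safety is a deterministic property.

**Descent step.** *Let $\mathcal Z$ be a nonempty set of at most $N/m!$ safe inputs for a branch of height $h\ge1$, and let $k_0\le r$. There are a child branch and matrices $B^{(1)},\dots,B^{(r)}$, with $|(B^{(k_0)})^\circ|\ge\eta_1|B^{(k_0)}|$, such that all the inputs*

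$$\big((B^{(k)})^gz_k\big)_{k\le r},\qquad \mathbf z\in\mathcal Z,\ g\in\mathcal P_m, \tag{11}$$

*are safe for that child.*

To prove this, let $\mathcal E$ be the event that the branch accepts all of $\mathcal Z$ and that the conclusion of Proposition 3.1 holds for its children. Then $\mathbb P(\mathcal E^c)\le2\alpha/(3\,m!)$. So with probability at least $1-2\alpha/3$, all $m!$ global conjugates of the data lie in $\mathcal E$. Acceptance implies positive definiteness. By Lemma C.1, some such data $\omega$ have $|B_{v_L}(\lambda_{k_0})^\circ|\ge\eta_1|B_{v_L}(\lambda_{k_0})|$. Let $B^{(k)}$ be the value of $B_{v_L}(\lambda_k)$ at $\omega$.

Under $\omega^g$ the parent accepts $\mathbf z$, so every child accepts the corresponding input (11). Since $\omega^g\in\mathcal E$, this input has $\nu<b_h\delta_{h-1}/N$. Sum over the at most $N$ inputs. For some child, the sum of their rejection probabilities is below $\delta_{h-1}$. This proves the descent step.

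**Conclusion.** Suppose that $\mathbf z$ is safe for a branch of height $h_*$. Apply the descent step $h_*$ times, using $k_0=k$ throughout the $k$-th run of $\ell$ steps. At height 0 acceptance is deterministic. We obtain matrices $B_j^{(k)}$ such that

$$\sum_{k=1}^re^T\big(B^{(k)}_{h_*}\big)^{g_{h_*}}\cdots\big(B^{(k)}_1\big)^{g_1}z_k>0\qquad\text{for all }g_1,\dots,g_{h_*}. \tag{12}$$

By Lemma A.2, there is a joint distribution of the permutations in run $k$ under which the corresponding $\ell$ factors of term $k$ have a product with mean zero. Draw the $r$ runs independently from these distributions. Then every term in (12) has mean zero, a contradiction. Hence no input is safe, and Lemma 3.1 holds with $\delta_*=\delta_{h_*}$. ∎

## D Proof of Lemma 3.2

Below, "w.h.p." means with probability at least $1-n^{-a}$, for a constant $a$ as large as needed. We intersect $O(n)$ such events. The hypothesis $\varepsilon\le c$ forces $d$ and $n$ to be large.

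**Reformulate the matrix.** Let $d_i\ge d-1$ be the degrees within $U$. Put $\mathrm{vol}=\sum_id_i\le k^2$ and $\pi_i=d_i/\mathrm{vol}$. Let $P$ be the random walk matrix on $U$, and let $\Pi$ denote averaging with respect to $\pi$. Deleting $u$ changes each degree by a factor of at most $d/(d-1)$, so the min-max principle gives $\lambda_2(P)\le2/3$.

We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\|\cdot\|_\infty$ for the largest block norm. For $\mu\in[1,3]$, put

$$K_0=\mu-P+\Pi,\qquad E=D_U^{-1}X_{UU}/p-P,\qquad\text{so that}\quad D_U^{-1}K=K_0-E-\Pi.$$

These operators are self-adjoint in $L^2(\pi)$, and $K_0\succeq1/3$. With $P'=(I+P)/2$,

$$K_0^{-1}=\frac\Pi\mu+\frac1{\mu+1}\sum_{j\ge0}\Big(\frac2{\mu+1}\Big)^j(P'^j-\Pi).$$

Since $\|P'^j-\Pi\|_{\infty\to\infty}\le\min\{2,n(5/6)^j\}$, we get $\|K_0^{-1}\|_{\infty\to\infty}\le C\ln n$.

The operator $E$ is a sum of independent centered edge terms. Each has norm at most $2/(p(d-1))$, and their matrix variance is at most $1/(p^2(d-1))$. The matrix Bernstein inequality [15] gives, w.h.p.,

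$$\|E\|\le C\varepsilon_0,\qquad \varepsilon_0:=\sqrt{\ln n/(p^2d)}\le\varepsilon/\ln n.$$

In particular, $G=(K_0-E)^{-1}$ is positive definite with $\|G\|\le6$.

**Blockwise stability.** We claim that for fixed $\mu$, and for $f$ independent of $E$, w.h.p.

$$\|Gf-K_0^{-1}f\|_\infty\le C\varepsilon\,\|K_0^{-1}f\|_\infty. \tag{13}$$

We use the leave-one-out method [16, 3]. Let $y=Gf$. Let $E^i$ be $E$ with block row and column $i$ set to zero, and put $y^i=(K_0-E^i)^{-1}f$. Define

$$a_i=|(Ey^i)_i|,\qquad \zeta_i=\|y-y^i\|/\sqrt{\pi_i}.$$

The identity $y-y^i=G(E-E^i)y^i$ gives $\zeta_i\le6a_i+C\varepsilon_0(\|y\|_\infty+\zeta_i)$. The vector $y^i$ is independent of the edges of $U$ at $i$. Hoeffding's inequality therefore gives, w.h.p.,

$$a_i\le\frac{C\sqrt{\ln n}}{pd_i}\Big(\sum_{j\sim i}|y^i_j|^2\Big)^{1/2}\le C\varepsilon_0(\|y\|_\infty+\zeta_i),$$

where we used $\sum_j|y_j-y^i_j|^2\le\zeta_i^2d_i/(d-1)$. Thus $a_i,\zeta_i\le C\varepsilon_0\|y\|_\infty$, and

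$$|(Ey)_i|\le a_i+C\varepsilon_0\zeta_i\le C\varepsilon_0\|y\|_\infty.$$

Now (13) follows from $y=K_0^{-1}f+K_0^{-1}Ey$. In particular, if $\mathbf I$ is the block column of identity matrices, then $(G\mathbf I)_i=\mu^{-1}(I+O(\varepsilon))$ for all $i$.

**Choose $\mu$.** Put $\Theta=\sum_i\pi_i(G\mathbf I)_i$. For a fixed unit vector $z\in V$, w.h.p. $z^T\Theta z$ equals

$$\Psi_z(\mu)=\max_{\|y\|_\infty\le2}\big[\,2\langle\mathbf Iz,y\rangle_\pi-\langle y,(K_0-E)y\rangle_\pi\big],$$

because the unconstrained maximizer $G\mathbf Iz$ is feasible. Changing one map changes $\Psi_z$ by at most $16/(p\,\mathrm{vol})$. By McDiarmid's inequality and polarization, $\Theta$ is w.h.p. within $O(\phi)$ of a deterministic matrix, where $\phi=\sqrt{\ln n/\mathrm{vol}}/p$. The law of $\Theta$ is conjugation invariant, so that matrix is within $O(\phi)$ of a scalar. Thus for each fixed $\mu$, w.h.p.,

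$$\Theta=\vartheta(\mu)I+O(\phi),\qquad \vartheta(\mu):=\mathbb E\Psi_z(\mu).$$

The function $\vartheta$ is continuous, and $\vartheta(3)=1/3+O(\varepsilon)$. Testing $y=\mathbf Iz$ gives $\vartheta(1)\ge1$. Put $\Delta=d\cdot\mathrm{vol}^{-3/4}$, which is at most $1/2$ because $\mathrm{vol}\ge d(d-1)$. Choose $\mu$ with $\vartheta(\mu)=1-\Delta$. Since $\phi/\Delta\le\varepsilon$, we obtain, w.h.p.,

$$I-\Theta=\Delta\,(I+O(\varepsilon))\succ0.$$

The Schur complement criterion now gives $K\succ0$.

**Compute the response.** Let $f=D_U^{-1}X_{Uu}/p$. It is independent of $E$, and $\|f\|_\infty\le2/(pd)$. By the Woodbury identity and the self-adjointness of $G$,

$$R_i=(Gf)_i+(G\mathbf I)_i\,(I-\Theta)^{-1}\,\frac1{p\,\mathrm{vol}}\sum_{j\sim u}(G\mathbf I)_j^TX_{ju}.$$

Let $d_u\ge d$ be the degree of $u$ in the piece. Conditionally on $E$, Hoeffding's inequality shows that the last sum is $pd_u\mu^{-1}(I+O(\varepsilon))$ w.h.p. The second term is therefore $\beta(I+O(\varepsilon))$, with $\beta=d_u/(\mu^2\Delta\,\mathrm{vol})$. By (13), the first term satisfies

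$$\frac{\|Gf\|_\infty}\beta\le\frac{C\ln n}{pd}\cdot\frac{\Delta\,\mathrm{vol}}d=\frac{C\,\mathrm{vol}^{1/4}\ln n}{pd}\le C\varepsilon.$$

This proves (4). ∎
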